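# A short proof of the singular value criterion for absolute value equations associated with second-order cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miao, Hsu, Nguyen and Chen showed that the absolute value equation $Ax+B|x|=b$ associated with second-order cone has exactly one solution when the smallest singular value of $A$ exceeds the largest singular value of $B$. We give a short proof that starts from the definition $|x|=(x\circ x)^{1/2}$. Its final step is the usual contraction argument. The estimate needed for that step comes from factoring one scalar expression, without spectral decomposition, projection, self-duality or generalized Jacobians. We also recover their shifted-inverse and diagonal dominance criteria, and show that their criterion for cone-preserving matrices fails in dimension three.

*2020 Mathematics Subject Classification.* 90C33, 47H10.

*Key words and phrases.* Absolute value equations, second-order cone, unique solvability, singular value.

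## 1. Introduction

Given $A,B\in\mathbb R^{n\times n}$ with $B\ne0$ and $b\in\mathbb R^n$, we consider the equations

$$Ax-|x|=b \tag{1.1}$$

and

$$Ax+B|x|=b. \tag{1.2}$$

Here $|x|$ is the Jordan absolute value determined by the second-order cone

$$\mathcal K^n:=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}\mid \|x_2\|\le x_1\},$$

or, block by block, by a product $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_r}$. Equations of this kind are called SOCAVEs. If every block has dimension one, they are the standard absolute value equations (AVEs).

The standard AVE goes back to Rohn [12]. Mangasarian and Meyer [9] used linear complementarity theory to prove that the standard form of (1.1) is uniquely solvable when $\sigma_{\min}(A)>1$. Fixed point treatments can be found in [13] and [3, Section 3].

For the second-order cone, Hu, Huang and Zhang [6] studied (1.2) under the condition

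$$\sigma_{\min}(A)>\sigma_{\max}(B). \tag{1.3}$$

Bello Cruz, Ferreira, Németh and Prudente [2, Proposition 2] applied the contraction principle to a related projection equation. Miao and Chen [10] approached unique solvability through the $P$-property. Our subject is the main unique solvability theorem of Miao, Hsu, Nguyen and Chen [11, Theorem 4.1]: under (1.3), the SOCAVE (1.2) has exactly one solution. We do not treat the eigenvalue complementarity problems also studied in [11].

The argument printed for that theorem uses the generalized Jacobian of $|\cdot|$. The simplest earlier proof known to us appears later in the same paper, as the case $\beta=0$ of [11, Theorem 4.7]. It combines the contraction principle with the inequality

$$\big\||x|-|y|\big\|\le\|x-y\|. \tag{1.4}$$

All the information about the cone lies in (1.4). In [11, Lemma 4.6], this inequality is derived from the spectral decomposition, the resulting positive and negative parts of a vector, and the self-duality of $\mathcal K^n$. The inequality is also credited in [4] to [7, 8], which we cite on the authority of [4].

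Neither (1.4) nor the contraction step is ours. Our contribution is a proof of (1.4) that needs none of this theory. We read $|x|$ directly from the equation that defines it, and find that the difference between the squares of the two sides of (1.4) is a product of visibly nonnegative factors. We have not seen this factorization elsewhere. The whole proof of the theorem consists of Lemma 2.1, Lemma 3.1 and the few lines after Theorem 3.2. Section 4 is not needed for it.

We end with notation. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ stand for the Euclidean inner product and norm, and $\|\cdot\|_\infty$ for the maximum norm. Matrices carry the induced norms. We write $\sigma_{\min}$ and $\sigma_{\max}$ for the extreme singular values, and $\rho$ for the spectral radius. Since $x_1$ and $x_2$ denote the two parts of $x\in\mathbb R\times\mathbb R^{n-1}$, the $i$th coordinate of $x$ is written $[x]_i$. When $n=1$, the part $x_2$ is read as $0$.

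## 2. Preliminaries

The Jordan product associated with $\mathcal K^n$ is

$$x\circ y:=\big(\langle x,y\rangle,\ y_1x_2+x_1y_2\big).$$

By definition, $|x|$ is the vector $p\in\mathcal K^n$ with $p\circ p=x\circ x$. The first lemma solves this equation, and so also shows that the definition makes sense.

**Lemma 2.1.** *For each $x\in\mathbb R^n$, exactly one $p\in\mathcal K^n$ satisfies $p\circ p=x\circ x$. This vector $|x|$ has the same norm as $x$, and for $x\neq0$,*

$$|x|=\Big(m(x),\ \frac{x_1x_2}{m(x)}\Big),\qquad\text{where } m(x):=\max\{|x_1|,\|x_2\|\}. \tag{2.1}$$

*Proof.* The equation $p\circ p=x\circ x$ says that

$$p_1^2+\|p_2\|^2=x_1^2+\|x_2\|^2,\qquad p_1p_2=x_1x_2. \tag{2.2}$$

In particular $\|p\|=\|x\|$, which settles the case $x=0$. Let $x\ne0$. By (2.2), the pairs $(p_1^2,\|p_2\|^2)$ and $(x_1^2,\|x_2\|^2)$ have the same sum and the same product, so they agree up to order. As $p_1\ge\|p_2\|$, we get $p_1=m(x)$, and then $p_2=x_1x_2/m(x)$. Conversely, this $p$ has $\|p_2\|=\min\{|x_1|,\|x_2\|\}$, so it lies in $\mathcal K^n$ and satisfies (2.2). $\square$

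Formula (2.1) merges the known expressions for $|x|$ in the three cases $x\in\mathcal K^n$, $x\in-\mathcal K^n$ and $x\notin\pm\mathcal K^n$; see, for instance, the proof of [4, Theorem 3.1].

Apart from elementary linear algebra, the only result we quote is the contraction principle.

**Lemma 2.2** (Banach [1]). *Equip $\mathbb R^n$ with any norm. A map $T:\mathbb R^n\to\mathbb R^n$ with a Lipschitz constant less than $1$ has exactly one fixed point.*

## 3. Unique solvability under the singular value condition

From now on, the absolute value may belong to a single second-order cone or to any product of such cones.

**Lemma 3.1.** *For all $x,y\in\mathbb R^n$, we have $\big\||x|-|y|\big\|\le\|x-y\|$.*

*Proof.* Squared norms add over blocks, so it suffices to treat a single cone. Since $|\cdot|$ preserves norms, we may assume that $x,y\neq0$. Put

$$s:=x_1y_1,\qquad t:=\langle x_2,y_2\rangle,\qquad \mu:=m(x)m(y)>0.$$

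Then $s\le\mu$, and $t\le\mu$ by the Cauchy–Schwarz inequality. We have $\langle x,y\rangle=s+t$, while (2.1) gives $\langle|x|,|y|\rangle=\mu+st/\mu$. Expanding both squares and cancelling the equal norms, we obtain

$$\|x-y\|^2-\big\||x|-|y|\big\|^2=2\Big(\mu+\frac{st}{\mu}-s-t\Big)=\frac{2(\mu-s)(\mu-t)}{\mu}\ge0.\qquad\square$$

**Theorem 3.2** ([11, Theorem 4.1]).

(a) *If $\sigma_{\min}(A)>1$, then the SOCAVE (1.1) has exactly one solution for every $b\in\mathbb R^n$.*

(b) *If $\sigma_{\min}(A)>\sigma_{\max}(B)$, then the SOCAVE (1.2) has exactly one solution for every $b\in\mathbb R^n$.*

*Proof.* Part (a) is part (b) with $B=-I$. In (b), the matrix $A$ is nonsingular, and the solutions of (1.2) are the fixed points of

$$T(x):=A^{-1}(b-B|x|). \tag{3.1}$$

By Lemma 3.1,

$$\|T(x)-T(y)\|\le\|A^{-1}B\|\,\|x-y\|\le\frac{\sigma_{\max}(B)}{\sigma_{\min}(A)}\,\|x-y\|.$$

The last ratio is less than $1$, so Lemma 2.2 applies. $\square$

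**Remark 3.3.** The same proof works whenever $A$ is nonsingular and $\|A^{-1}B\|<1$. Equality cannot be allowed, either here or in (1.3), because every $x\in\mathcal K$ solves $x-|x|=0$.

**Remark 3.4.** We compare this proof with the earlier ones.

(a) The argument printed for [11, Theorem 4.1] uses the case-by-case description of the generalized Jacobian $\partial|x|$ from [6], an eigenvalue bound for its elements $V$, and the identity $Vx=|x|$. It shows that $A+BV$ is nonsingular. Since $V$ depends on the unknown $x$, a further step is required to pass from this to unique solvability. That issue does not arise above.

(b) The proof through [11, Lemma 4.6 and Theorem 4.7] ends as ours does. To reach (1.4) from the definition of $|x|$, it needs:

- the spectral values $\lambda_i$ and spectral vectors $u^{(i)}$ of $x$, with a separate choice when $x_2=0$;
- the formula $|x|=|\lambda_1|u^{(1)}+|\lambda_2|u^{(2)}$;
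- the splittings $x=x_+-x_-$ and $|x|=x_++x_-$ with $x_\pm\in\mathcal K^n$;
- the nonnegativity of inner products on $\mathcal K^n$, applied to $\langle x_+,y_-\rangle$ and $\langle x_-,y_+\rangle$.

We replace these steps by the fact that two numbers are determined by their sum and product, and by the factorization in Lemma 3.1.

(c) One can also deduce (1.4) by viewing $|\cdot|=2P_{\mathcal K^n}-I$ as a reflection, where $P_{\mathcal K^n}$ is the metric projection. This requires the spectral formulas for both $|x|$ and the projection (see [5]), together with the firm nonexpansiveness of projections. None of these is used above.

## 4. The other criteria for unique solvability

Section 4 of [11] contains further sufficient conditions. Part (a) below is [11, Theorem 4.7], and part (b) is [11, Theorem 4.4]. The versions for (1.1) are obtained by taking $B=-I$. Taking also $\beta=0$ in (a) gives [11, Corollary 4.3].

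**Corollary 4.1.** *The SOCAVE (1.2) has exactly one solution for every $b\in\mathbb R^n$ under either of the following conditions.*

(a) *For some $\beta\in\mathbb R$, the matrix $\beta I+A$ is nonsingular and $\|(\beta I+A)^{-1}\|<1/(|\beta|+\|B\|)$.*

(b) *The entries of $A$ satisfy $|a_{ii}|>\sqrt n\,\|B\|_\infty+\sum_{j\ne i}|a_{ij}|$ for all $i$.*

*Proof.* (a) For every unit vector $z$,

$$\|Az\|\ge\|(\beta I+A)z\|-|\beta|\ge\|(\beta I+A)^{-1}\|^{-1}-|\beta|>\|B\|.$$

Hence (1.3) holds, and Theorem 3.2 applies.

(b) Let $\delta:=\min_i\big(|a_{ii}|-\sum_{j\ne i}|a_{ij}|\big)$, so that $\delta>\sqrt n\,\|B\|_\infty$. Given $z\in\mathbb R^n$, choose $i$ with $|[z]_i|=\|z\|_\infty$. Then $|[Az]_i|\ge\delta\|z\|_\infty$. Thus $A$ is nonsingular and $\|A^{-1}\|_\infty\le1/\delta$, which is Varah's bound [14]. By Lemma 3.1, the map (3.1) satisfies

$$\|T(x)-T(y)\|_\infty\le\frac{\|B\|_\infty}{\delta}\big\||x|-|y|\big\|\le\frac{\sqrt n\,\|B\|_\infty}{\delta}\|x-y\|_\infty.$$

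Now apply Lemma 2.2 with the maximum norm. $\square$

One criterion remains. According to [11, Theorem 4.5], the SOCAVE (1.1) is uniquely solvable for all $b$ if $A=\alpha I+M$, where $M(\mathcal K^n)\subseteq\mathcal K^n$ and $\alpha-1>\rho(M)$. This statement is false for $n=3$.

**Example 4.2.** Take the cone $\mathcal K^3$, the number $\alpha=2$, and

$$M=13\begin{bmatrix}1&-1&0\\1&-1&0\\0&0&0\end{bmatrix},\qquad A=2I+M=\begin{bmatrix}15&-13&0\\13&-11&0\\0&0&2\end{bmatrix}.$$

If $z\in\mathcal K^3$, then $[z]_1\ge[z]_2$, so $Mz=13([z]_1-[z]_2)(1,1,0)\in\mathcal K^3$. Moreover $M^2=0$, whence $\rho(M)=0<\alpha-1$. Both hypotheses therefore hold.

Let $x=(0,-4,3)$ and $y=(8,5,6)$. Formula (2.1) gives $|x|=(5,0,0)$, and $|y|=y$ because $5^2+6^2<8^2$. Consequently,

$$Ax-|x|=(52,44,6)-(5,0,0)=(47,44,6),$$

$$Ay-|y|=(55,49,12)-(8,5,6)=(47,44,6).$$

So (1.1) has at least two solutions for $b=(47,44,6)$.

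## 5. Concluding remarks

The singular value criterion for the SOCAVEs follows from the equation defining $|x|$, one factorization, and the contraction principle. The same estimate gives the shifted-inverse and diagonal dominance criteria. The factorization depends on the explicit form of the second-order cone product, and we make no claim for other symmetric cones. In view of Example 4.2, it would be useful to know which additional hypotheses on a cone-preserving matrix $M$ restore unique solvability when $\alpha-1>\rho(M)$.
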